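# GENERALIZED VARIATIONAL INEQUALITIES WITH ASYMPTOTICALLY NONEXPANSIVE RESOLVENTS

Claude

*Autonomous unpublished manuscript*

*Two generalized variational inequalities with a common solution are studied in a Hilbert space, for a bijection ψ with Lipschitz inverse. Yao, Postolache and Yao proved strong convergence under inverse strong ψ-monotonicity and asked how this hypothesis can be weakened. We give a strongly convergent projection algorithm for ψ-Lipschitz operators whose resolvents, normal cone included, have finite Lipschitz constants with lower limit 1 at infinity. Its parameters use bounds for these constants. The operators need not be quasimonotone or cohypomonotone, or have a weak Minty solution. For unconstrained Lipschitz problems with ψ the identity, the condition is exact among all weakenings given by quadratic inequalities: when it fails, no deterministic method works in every Hilbert space.*

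**Keywords:** generalized variational inequality, nonmonotone operator, continuation, strong convergence.

**MSC2020:** 47J20, 47J25, 65K15, 90C33.

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $\mathcal C$ is a nonempty closed convex subset of it. Given $\mathcal A:\mathcal C\to\mathcal H$ and $\psi:\mathcal C\to\mathcal C$, the generalized variational inequality asks for $x^\dagger\in\mathcal C$ with

$$\langle \mathcal Ax^\dagger,\psi(y)-\psi(x^\dagger)\rangle\ge0,\quad\forall y\in\mathcal C. \tag{1}$$

We write $GVI(\mathcal A,\psi,\mathcal C)$ for its set of solutions. Yao, Postolache and Yao [27] sought a point of

$$\Omega=GVI(\mathcal A,\psi,\mathcal C)\cap GVI(\mathcal B,\psi,\mathcal C) \tag{2}$$

by the iteration

$$\begin{cases}\psi(u_n)=\mathrm{proj}_{\mathcal C}[\lambda_n\nu f(x_n)+(1-\lambda_n)(\psi(x_n)-\varsigma_n\mathcal Ax_n)],\\ \psi(x_{n+1})=\sigma_n\psi(x_n)+(1-\sigma_n)\mathrm{proj}_{\mathcal C}[\lambda_n\mu g(x_n)+(1-\lambda_n)(\psi(u_n)-\gamma_n\mathcal Bu_n)].\end{cases} \tag{3}$$

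In their strong convergence theorem, $\psi$ is weakly continuous, strongly monotone and onto. The maps $\nu f$ and $\mu g$ have small Lipschitz constants and select the same point of $\Omega$. Both operators are inverse strongly $\psi$-monotone, which for $\mathcal A$ means

$$\langle\mathcal Ax-\mathcal Ay,\psi(x)-\psi(y)\rangle\ge\lambda\|\mathcal Ax-\mathcal Ay\|^2 \tag{4}$$

with $\lambda>0$. Their paper ends by asking how this last hypothesis can be weakened.

Two lines of work bear on the question, mostly for $\psi=\mathcal I$. The first descends from the extragradient method [12]. It covers common solutions of monotone problems [3], pseudomonotone operators [7], quasimonotone operators [16, 25], and nonmonotone operators in finite dimensions [2]. These results rest on a Minty solution, that is, a point $p\in\mathcal C$ with $\langle\mathcal Ay,y-p\rangle\ge0$ on $\mathcal C$. Recent methods for transformed problems assume monotonicity of a pair of operators or of a residual [13, 24].

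The second line allows a negative constant in (4). The operator $T=\mathcal A+N_{\mathcal C}$, where $N_{\mathcal C}$ is the normal cone, is called $\rho$-cohypomonotone if

$$\langle a-a',y-y'\rangle\ge-\rho\|a-a'\|^2,\quad\forall a\in Ty,\ a'\in Ty'. \tag{5}$$

A zero $p$ of $T$ is a weak Minty solution [6] if (5) holds with $(y',a')=(p,0)$. Proximal methods handle every $\rho$, but take the resolvent of $T$ as given [5, 11]. For methods that only evaluate an $L$-Lipschitz operator $\mathcal A$ and project, the range $\rho L<1/2$ of [14, 21] was enlarged to $\rho L<1$ by Alacaoglu, Kim and Wright [1]. To our knowledge this is the widest range available, and [1] is the closest work to ours.

In this paper we replace (4) by a $\psi$-Lipschitz bound and two conditions on the Lipschitz constant $M(r)$ of $(\mathcal I+rT)^{-1}$:

$$M(r)<\infty\ \text{ for all } r>0,\qquad \liminf_{r\to\infty}M(r)=1.$$

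Theorem 3.1 obtains the conclusion of [27] under these conditions. It uses a new iteration, built from the same operations as (3), whose parameters depend on bounds for $L$ and $M$. The conditions hold in the whole cohypomonotone range $\rho L<1$, for uniform P-functions, and for some operators with no weak Minty solution for any $\rho$. The theorem also dispenses with the weak continuity of $\psi$ and the compatibility of $f$ and $g$.

Theorem 3.2 is a converse for $\mathcal C=\mathcal H$ and $\psi=\mathcal I$. Consider any weakening of (4) given by quadratic inequalities that include a Lipschitz bound. It admits a convergent deterministic method in every Hilbert space if and only if it yields the two conditions above. Hypotheses of Minty type, which single out one point, lie outside this classification; see Remark 3.3.

Several tools are borrowed. We use Robinson's normal map [22] and the viscosity technique [18]. Resolvents are computed by nested continuation, an idea applied to monotone equations in [9] and related to the homotopy arguments of [4, 17]. Lemma 2.4 and the coupling of $M(r_n)-1$ with $\lambda_n$ adapt arguments for asymptotically nonexpansive mappings [10, 15]. The planar set in Theorem 3.2 is a form of the scaled relative graph [23]. The proof of that theorem uses resisting oracles [19] and the classical failure of polynomial iterations for the shift [20].

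## 2. Notation and Lemmas

Write $P=\mathrm{proj}_{\mathcal C}$. We assume that $\psi$ maps $\mathcal C$ onto $\mathcal C$ and that, for some $\delta>0$,

$$\|\psi(x)-\psi(y)\|\ge\delta\|x-y\|,\quad\forall x,y\in\mathcal C. \tag{6}$$

Every $\delta$-strongly monotone map satisfies (6). For $\mathcal A:\mathcal C\to\mathcal H$, put $A=\mathcal A\circ\psi^{-1}$ and $T_{\mathcal A}=A+N_{\mathcal C}$, with domain $\mathcal C$. Then

$$\psi(GVI(\mathcal A,\psi,\mathcal C))=T_{\mathcal A}^{-1}(0).$$

Evaluating $A(Pw)$ means solving $\psi(x)=Pw$ and computing $\mathcal Ax$, exactly as in (3).

**Definition 2.1.** *The operator $\mathcal A$ is $\psi$-Lipschitz with constant $L>0$ if $A$ is $L$-Lipschitz. For $r>0$, the resolvent constant $M_{\mathcal A}(r)$ is the least $M\ge1$ such that*

$$\|y-y'\|\le M\|y-y'+r(a-a')\|,\quad\forall a\in T_{\mathcal A}y,\ a'\in T_{\mathcal A}y'. \tag{7}$$

*If there is no such $M$, we set $M_{\mathcal A}(r)=\infty$.*

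If $A$ is monotone, then $M_{\mathcal A}\equiv1$. In the rest of this section $\mathcal A$ is $\psi$-Lipschitz with constant $L$. In particular, the graph of $T_{\mathcal A}$ is closed in norm.

**Lemma 2.1** ([26]). *Let $\varpi_n\ge0$ satisfy $\varpi_{n+1}\le(1-\alpha_n)\varpi_n+\alpha_n\beta_n$ for all large $n$, where $\alpha_n\in(0,1)$, $\sum_n\alpha_n=\infty$ and $\limsup_n\beta_n\le0$. Then $\varpi_n\to0$.*

**Lemma 2.2.** (a) *If $rL<1$, then $M_{\mathcal A}(r)\le(1-rL)^{-1}$.*

(b) *If $M_{\mathcal A}(r)<\infty$, then for $a\in T_{\mathcal A}y$ and $a'\in T_{\mathcal A}y'$,*

$$r\|a-a'\|\le(1+M_{\mathcal A}(r))\|y-y'+r(a-a')\|. \tag{8}$$

(c) *If $M_{\mathcal A}$ is finite everywhere, it is bounded on each interval $(0,R]$.*

*Proof.* Monotonicity of $N_{\mathcal C}$ gives $\langle y-y'+r(a-a'),y-y'\rangle\ge(1-rL)\|y-y'\|^2$, which proves (a). Part (b) follows from (7) and the triangle inequality.

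If $|r'/r-1|(1+M_{\mathcal A}(r))\le1/2$, then (8) yields

$$\|y-y'+r'(a-a')\|\ge\tfrac12\|y-y'+r(a-a')\|.$$

Hence $M_{\mathcal A}(r')\le2M_{\mathcal A}(r)$. Now (c) follows from (a) and compactness. □

We next construct an approximate resolvent. Fix $s>0$ with $4sL\le1$, and let $\tau\ge1$. For $w\in\mathcal H$, put

$$G(w)=A(Pw)+\frac{w-Pw}{s}\in T_{\mathcal A}(Pw),\qquad \Phi_j(w)=Pw+s\tau^jG(w).$$

Define maps $S_j,E_j:\mathcal H\times\mathcal H\to\mathcal H$ recursively by

$$\begin{cases}S_0(w,y)=y-sA(Pw),\\ E_j(w,y)=S_j\big(w,\ y-(\tau-1)s\tau^jG(w)\big),\\ S_{j+1}(w,y)=E_j(E_j(w,y),y).\end{cases} \tag{9}$$

Given $y\in\mathcal C$ and integers $m\ge0$, $k\ge1$, let $w_0=y$ and $w_{i+1}=S_m(w_i,y)$, and set

$$R_{\mathcal A}(y;\tau,m,k)=Pw_k.$$

This takes $k2^m$ evaluations of $A\circ P$ and one final projection, since each $G(w)$ in (9) shares its evaluation with the next call of $S_0$.

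**Lemma 2.3.** *Suppose that $5(\tau-1)(1+M_{\mathcal A}(s\tau^j))\le1$ for $0\le j<m$. Then*

$$\|\Phi_m(S_m(w,y))-y\|\le\tfrac14\|\Phi_m(w)-y\|,\quad\forall w,y\in\mathcal H. \tag{10}$$

*Consequently, for $y\in\mathcal C$, $r=s\tau^m$ and $u=R_{\mathcal A}(y;\tau,m,k)$, there is $a\in T_{\mathcal A}u$ with*

$$\|u+ra-y\|\le4^{-k}r\|Ay\|. \tag{11}$$

*Proof.* We have $\Phi_0(w)=w+sA(Pw)$. For $w'=S_0(w,y)$ it follows that

$$w'-w=y-\Phi_0(w),\qquad \Phi_0(w')-y=s\big(A(Pw')-A(Pw)\big).$$

Since $sL\le1/4$, inequality (10) holds at level $0$.

Assume it holds at level $j<m$. Put

$$e=\|\Phi_{j+1}(w)-y\|,\qquad y'=y-(\tau-1)s\tau^jG(w),\qquad w'=S_j(w,y')=E_j(w,y).$$

Then $\Phi_j(w)-y'=\Phi_{j+1}(w)-y$. By the induction hypothesis $\|\Phi_j(w')-y'\|\le e/4$, and so $\|\Phi_j(w')-\Phi_j(w)\|\le5e/4$. Moreover,

$$\Phi_{j+1}(w')-y=\Phi_j(w')-y'+(\tau-1)s\tau^j\big(G(w')-G(w)\big).$$

Applying (8) with $r=s\tau^j$, we obtain

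$$\|\Phi_{j+1}(w')-y\|\le\frac e4+(\tau-1)\big(1+M_{\mathcal A}(s\tau^j)\big)\frac{5e}4\le\frac e2.$$

Thus $E_j$ halves the residual at level $j+1$, and two applications give (10) at that level.

Finally, $\Phi_m(y)-y=rAy$ for $y\in\mathcal C$. So (11) holds with $a=G(w_k)$. □

**Lemma 2.4.** *Suppose that $M_{\mathcal A}$ is finite everywhere and $\liminf_{r\to\infty}M_{\mathcal A}(r)=1$. Then:*

(a) *if $u_i\rightharpoonup q$, $a_i\in T_{\mathcal A}u_i$ and $\|a_i\|\to0$, then $0\in T_{\mathcal A}q$;*

(b) *the set $T_{\mathcal A}^{-1}(0)$ is closed and convex.*

*Proof.* Let $r>s$ and $y\in\mathcal H$. By Lemma 2.2(c), Lemma 2.3 applies with $\tau=(r/s)^{1/m}$ for large $m$. Iterating (10) gives points $w_i$ with $Pw_i+rG(w_i)\to y$. By (7) and (8), both $\{Pw_i\}$ and $\{G(w_i)\}$ are Cauchy. As the graph of $T_{\mathcal A}$ is closed, $y$ lies in the range of $\mathcal I+rT_{\mathcal A}$. Therefore $J_r=(\mathcal I+rT_{\mathcal A})^{-1}$ is defined on $\mathcal H$, single-valued and $M_{\mathcal A}(r)$-Lipschitz.

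Suppose that a point $q$ satisfies, for some constant $K$,

$$\|q-J_rq\|^2\le K\big(M_{\mathcal A}(r)^2-1\big),\quad\forall r>s. \tag{12}$$

Then $J_rq\to q$ along a sequence $r\to\infty$. Since $(q-J_rq)/r\in T_{\mathcal A}(J_rq)$, closedness of the graph gives $0\in T_{\mathcal A}q$. It remains to verify (12) in each case.

For (a), let $K=\limsup_i\|u_i-q\|^2$. Weak convergence and the identity $u_i=J_r(u_i+ra_i)$ give

$$K+\|q-J_rq\|^2=\limsup_i\|u_i-J_rq\|^2\le M_{\mathcal A}(r)^2K.$$

For (b), closedness is clear. Let $q=tp_1+(1-t)p_2$, where $p_1,p_2$ are zeros and $t\in[0,1]$. Put $K=t(1-t)\|p_1-p_2\|^2$. Since $J_r$ fixes $p_1$ and $p_2$,

$$K+\|q-J_rq\|^2=t\|J_rq-p_1\|^2+(1-t)\|J_rq-p_2\|^2\le M_{\mathcal A}(r)^2K.\qquad\square$$

## 3. Main results

Let $\psi$ be as in Section 2. Let $\mathcal A,\mathcal B:\mathcal C\to\mathcal H$ be $\psi$-Lipschitz with constant $L$, and assume $\Omega\ne\emptyset$. Let $f,g:\mathcal C\to\mathcal H$ have Lipschitz constants $L_1,L_2$, and let $\nu,\mu>0$ satisfy $\nu L_1+\mu L_2<2\delta$. With $M=\max\{M_{\mathcal A},M_{\mathcal B}\}$, our hypotheses are:

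**(H1)** $M(r)<\infty$ for every $r>0$;

**(H2)** $\liminf_{r\to\infty}M(r)=1$.

We look for $\tilde x\in\Omega$ such that

$$\langle\nu f(\tilde x)+\mu g(\tilde x)-2\psi(\tilde x),\ \psi(x^\dagger)-\psi(\tilde x)\rangle\le0,\quad\forall x^\dagger\in\Omega. \tag{13}$$

**Algorithm 3.1.** *Fix $s\in(0,1/(4L)]$. Choose $\lambda_n\in(0,1)$, $\sigma_n\in[0,1]$, $\tau_n\ge1$ and integers $m_n\ge0$, $k_n\ge1$. Starting from any $x_0\in\mathcal C$, compute*

$$\begin{cases}u_n=R_{\mathcal A}(\psi(x_n);\tau_n,m_n,k_n),\qquad v_n=R_{\mathcal B}(\psi(x_n);\tau_n,m_n,k_n),\\[2pt] z_n=\sigma_n\psi(x_n)+\frac{1-\sigma_n}2(u_n+v_n),\\[2pt] \psi(x_{n+1})=\mathrm{proj}_{\mathcal C}\big[\frac{\lambda_n}2(\nu f(x_n)+\mu g(x_n))+(1-\lambda_n)z_n\big],\quad n\ge0.\end{cases} \tag{14}$$

**Theorem 3.1.** *Assume* (H1) *and* (H2). *Put $r_n=s\tau_n^{m_n}$ and suppose that*

(i) *$\lambda_n\to0$ and $\sum_n\lambda_n=\infty$;*

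(ii) *$0<\liminf_n\sigma_n\le\limsup_n\sigma_n<1$;*

(iii) *$5(\tau_n-1)(1+M(r))\le1$ for all $r\in[s,r_n]$;*

(iv) *$M(r_n)-1=o(\lambda_n)$ and $r_n4^{-k_n}=o(\lambda_n)$.*

*Then* (13) *has exactly one solution $\tilde x\in\Omega$, and the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to it. For any $\{\lambda_n\}$ satisfying* (i), *there are parameters satisfying* (iii) *and* (iv).

*Proof.* We first choose the parameters. By (H2), take $r_n>s$ with $M(r_n)\le1+\lambda_n^2$. By Lemma 2.2(c), condition (iii) holds for $\tau_n=(r_n/s)^{1/m_n}$ once $m_n$ is large. Then take $k_n$ with $r_n4^{-k_n}\le\lambda_n^2$.

Now let the parameters be any that satisfy (i)–(iv). By Lemma 2.4, the set

$$Z=\psi(\Omega)=T_{\mathcal A}^{-1}(0)\cap T_{\mathcal B}^{-1}(0)$$

is closed and convex. By (6), the map $h=\frac12(\nu f+\mu g)\circ\psi^{-1}$ is Lipschitz with constant $\ell=(\nu L_1+\mu L_2)/(2\delta)<1$. Hence $\mathrm{proj}_Z\circ h$ has a unique fixed point $p$, and $\tilde x=\psi^{-1}(p)$ is the unique solution of (13) in $\Omega$.

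Set $y_n=\psi(x_n)$. By (iii) and Lemma 2.3,

$$u_n+r_na_n=y_n+e_n,\qquad a_n\in T_{\mathcal A}u_n,\qquad \|e_n\|\le r_n4^{-k_n}\big(\|Ap\|+L\|y_n-p\|\big). \tag{15}$$

Since $0\in T_{\mathcal A}p$, inequality (7) gives $\|u_n-p\|\le M(r_n)(\|y_n-p\|+\|e_n\|)$. The same reasoning applies to $v_n$. By (iv), there are $\varepsilon_n\ge0$ with $\varepsilon_n=o(\lambda_n)$ such that

$$\max\{\|u_n-p\|,\|v_n-p\|\}\le\|y_n-p\|+\varepsilon_n(1+\|y_n-p\|). \tag{16}$$

The right-hand side also bounds $\|z_n-p\|$. For large $n$ we have $\varepsilon_n\le(1-\ell)\lambda_n/2$, and therefore

$$\begin{aligned}\|y_{n+1}-p\|&\le\lambda_n\big(\ell\|y_n-p\|+\|h(p)-p\|\big)+(1-\lambda_n)\|z_n-p\|\\&\le\Big(1-\frac{1-\ell}2\lambda_n\Big)\|y_n-p\|+\lambda_n\big(\|h(p)-p\|+1\big).\end{aligned}$$

By induction $\{y_n\}$ is bounded. Hence $\{u_n\}$, $\{v_n\}$, $\{z_n\}$ and $\{h(y_n)\}$ are bounded, and $e_n\to0$.

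Put $D_n=\|y_n-u_n\|^2+\|y_n-v_n\|^2$. The identity for the squared norm of a convex combination, together with (16), yields

$$\|z_n-p\|^2\le\|y_n-p\|^2-\tfrac12\sigma_n(1-\sigma_n)D_n+o(\lambda_n).$$

Since $P$ is nonexpansive and $\|x+x'\|^2\le\|x\|^2+2\langle x',x+x'\rangle$, we also have

$$\begin{aligned}\|y_{n+1}-p\|^2\le{}&\|\lambda_n(h(y_n)-h(p))+(1-\lambda_n)(z_n-p)\|^2\\&+2\lambda_n\langle h(p)-p,\ \lambda_nh(y_n)+(1-\lambda_n)z_n-p\rangle\\ \le{}&\lambda_n\ell^2\|y_n-p\|^2+(1-\lambda_n)\|z_n-p\|^2+2\lambda_n\langle h(p)-p,z_n-p\rangle+O(\lambda_n^2).\end{aligned}$$

By (i) and (ii), there is $c>0$ such that, for large $n$,

$$\|y_{n+1}-p\|^2\le\big(1-(1-\ell^2)\lambda_n\big)\|y_n-p\|^2+\lambda_n\beta_n+o(\lambda_n), \tag{17}$$

where

$$\beta_n=2\langle h(p)-p,z_n-p\rangle-cD_n/\lambda_n.$$

We claim that $\limsup_n\beta_n\le0$. Otherwise $\beta_n\ge\beta>0$ along a subsequence, on which we may also assume $y_n\rightharpoonup q$. Along it $D_n=O(\lambda_n)\to0$, so $u_n$, $v_n$ and $z_n$ converge weakly to $q$ as well. Since $r_n\ge s$, relation (15) gives $a_n=(y_n-u_n+e_n)/r_n\to0$ along the subsequence. Lemma 2.4(a) shows that $0\in T_{\mathcal A}q$, and in the same way $0\in T_{\mathcal B}q$. Thus $q\in Z$ and

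$$\beta\le2\langle h(p)-p,q-p\rangle\le0,$$

a contradiction.

Lemma 2.1 applied to (17) now gives $y_n\to p$. By (6), $x_n\to\tilde x$. □

**Remark 3.1.** The hypotheses on the data in [27, Theorem 3.1] imply ours. Indeed, (4) makes $A$ monotone and $(1/\lambda)$-Lipschitz, and likewise for $\mathcal B$, so $M\equiv1$. The bound $\max\{\nu L_1,\mu L_2\}<\delta$ assumed there gives $\nu L_1+\mu L_2<2\delta$. That theorem also assumes that one point of $\Omega$ solves the selection inequalities for $\nu f$ and $\mu g$ separately. Adding them gives (13), so the two limits agree.

For cohypomonotone operators the depth $m_n$ can stay fixed.

**Corollary 3.1.** *In place of* (H1) *and* (H2), *let $T_{\mathcal A}$ and $T_{\mathcal B}$ be $\rho$-cohypomonotone for some $\rho\ge0$. Suppose that each of the two operators satisfies one of the following conditions, written here for $\mathcal A$:*

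(a) *$\rho L<1$;*

(b) *for some $\kappa\in[0,1)$, $\langle a-a',y-y'\rangle\ge-\kappa\|a-a'\|\|y-y'\|$ whenever $a\in T_{\mathcal A}y$, $a'\in T_{\mathcal A}y'$;*

(c) *$\mathcal H=\prod_{i=1}^d\mathcal H_i$, $\mathcal C=\prod_{i=1}^d\mathcal C_i$, and $A$ is a uniform P-function* [8], *that is, for some $\theta>0$,*

$$\max_i\langle(Ay-Ay')_i,y_i-y_i'\rangle\ge\theta\|y-y'\|^2,\quad\forall y,y'\in\mathcal C.$$

*Take $\lambda_n=1/(n+2)$, $\sigma_n=1/2$ and $k_n=\lceil\log_2(n+2)\rceil$. Then, for suitable constants $\tau_n=\tau$ and $m_n=m$, we have $x_n\to\tilde x$. The first $N$ iterations use $O(N\log N)$ evaluations and projections, and*

$$\min_{n\le N}\big\{\|u_n-v_n\|+\mathrm{dist}(0,T_{\mathcal A}u_n)+\mathrm{dist}(0,T_{\mathcal B}v_n)\big\}=O\big(\sqrt{(\log N)/N}\big).$$

*Proof.* Write $\Delta y=y-y'$ and $\Delta a=a-a'$. By (5),

$$\|\Delta y+r\Delta a\|^2\ge\|\Delta y\|^2+r(r-2\rho)\|\Delta a\|^2,$$

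so $M(r)=1$ for $r\ge2\rho$. We check (H1) in each case.

In case (a), inequality (5) gives $\|\Delta y+r\Delta a\|\ge(r-\rho)\|\Delta a\|$. Hence $M_{\mathcal A}(r)\le1+r/(r-\rho)$ for $r>\rho$, and Lemma 2.2(a) covers $r\le\rho$.

In case (b), completing the square gives $\|\Delta y+r\Delta a\|^2\ge(1-\kappa^2)\|\Delta y\|^2$.

In case (c), the normal cone splits into monotone blocks. Some index $i$ therefore satisfies $\langle\Delta y_i+r\Delta a_i,\Delta y_i\rangle\ge r\theta\|\Delta y\|^2$, so $\|\Delta y+r\Delta a\|\ge r\theta\|\Delta y\|$.

Fix $r>\max\{s,2\rho\}$ and choose $\tau,m$ with $s\tau^m=r$ and (iii). Since $4^{-k_n}\le\lambda_n^2$, Theorem 3.1 applies. Iteration $n$ makes $2^{m+1}k_n$ evaluations. Summing (17) gives $\sum_{n\le N}D_n=O(\log N)$, and the errors in (15) are $O(n^{-2})$. The last assertion follows from (15) and its analogue for $v_n$. □

Cases (b) and (c) put no restriction on $\rho L$. In case (c) we have $\|\Delta a\|\ge\theta\|\Delta y\|$, so (5) holds automatically with $\rho=1/\theta$. The next example shows that Theorem 3.1 reaches beyond (5) altogether.

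**Example 3.1.** Let $\psi=\mathcal I$, and let $\mathcal C=\mathcal H$ be the complex space $\ell^2(\mathbb N_0)$, viewed as a real Hilbert space. Let $\mathcal A$ multiply the $k$-th coordinate by $\zeta_k$, where

$$\zeta_0=0,\qquad \zeta_k=k^{-2}(\mathrm i-k^{-1})\quad(k\ge1).$$

For $k\ge1$ we have $|1+r\zeta_k|^2\ge(1+k^{-2})^{-1}$ for all $r>0$, and $|1+r\zeta_k|\ge1$ when $r\ge2k$. Hence

$$M_{\mathcal A}(r)^2\le1+\min\{1,4/r^2\}.$$

So Theorem 3.1 applies with any monotone Lipschitz $\mathcal B$ that shares a zero with $\mathcal A$.

On the other hand, let $p$ be any zero of $\mathcal A$, and let $x-p$ be the $k$-th unit vector. Then

$$\frac{\langle\mathcal Ax,x-p\rangle}{\|\mathcal Ax\|^2}=-\frac{k}{1+k^{-2}}\to-\infty.$$

Thus $\mathcal A$ has no Minty solution and no weak Minty solution for any $\rho$. Testing at the unit vector of index $1$ and its negative shows that $\mathcal A$ is not quasimonotone.

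**Remark 3.2.** A change of iteration is needed for this example. Take $\mathcal B=f=g=0$ and parameters as in [27]. Then (3) multiplies the coordinate of index $1$ by a number with real part $\sigma_n+(1-\sigma_n)(1-\lambda_n)^2(1+\varsigma_n)$. The lower limit of this quantity exceeds $1$.

**Remark 3.3.** The proof of Theorem 3.1 also works in the usual Minty setting. Replace (H1) and (H2) by two assumptions on each operator: the zeros of $T_{\mathcal A}$ are the Minty solutions for $A$, and the conclusion of Lemma 2.4(a) holds. Take $m_n=0$ and $4^{-k_n}=o(\lambda_n)$ in place of (iii) and (iv). Then $Z$ is closed and convex, and (16) follows from $\langle a_n,u_n-p\rangle\ge0$. The rest of the proof is unchanged.

We now turn to the necessity of (H1) and (H2). From here on $\psi=\mathcal I$ and $\mathcal C=\mathcal H$, so $\Omega$ is the set of common zeros.

A *quadratic hypothesis* is a family $\mathcal Q$, finite or infinite, of inequalities

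$$q_0\|x-y\|^2+q_1\langle\mathcal Ax-\mathcal Ay,x-y\rangle+q_2\|\mathcal Ax-\mathcal Ay\|^2\ge0,\quad\forall x,y\in\mathcal H. \tag{18}$$

We require that $\mathcal Q$ contain a Lipschitz inequality $(q_0,q_1,q_2)=(L^2,0,-1)$. We also require that, for some $b>0$, it be satisfied by $t\mathcal I$ for all $t\in[0,b]$. The latter is automatic when $\mathcal Q$ is a consequence of (4). Put

$$\mathcal S=\{(\xi,\eta)\in\mathbb R^2:\ \xi^2\le\eta,\ \ q_0+q_1\xi+q_2\eta\ge0\ \text{ for all }(q_0,q_1,q_2)\in\mathcal Q\}.$$

This set is compact and convex, and it contains $(t,t^2)$ for $0\le t\le b$. An operator satisfies $\mathcal Q$ exactly when

$$\left(\frac{\langle\mathcal Ax-\mathcal Ay,x-y\rangle}{\|x-y\|^2},\ \frac{\|\mathcal Ax-\mathcal Ay\|^2}{\|x-y\|^2}\right)\in\mathcal S,\quad\forall x\ne y. \tag{19}$$

Every such operator obeys

$$M_{\mathcal A}(r)\le M_{\mathcal Q}(r):=\Big(\min_{(\xi,\eta)\in\mathcal S}(1+2r\xi+r^2\eta)\Big)^{-1/2}\in[1,\infty].$$

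A *deterministic method* chooses at each step a query point and an output, as arbitrary functions of the values of $\mathcal A$ and $\mathcal B$ at the earlier query points. It is a *span method* if both points lie in the linear span of those values. Algorithm 3.1 with $f=g=0$ and $x_0=0$ is a span method. A method *fails on* $\mathcal Q$ if, for some $\mathcal A,\mathcal B$ satisfying $\mathcal Q$ and having exactly one common zero, its outputs do not converge to that zero even weakly.

**Theorem 3.2.** *Let $\mathcal Q$ be a quadratic hypothesis.*

(a) *Suppose that $M_{\mathcal Q}$ is finite everywhere and $\liminf_{r\to\infty}M_{\mathcal Q}(r)=1$. Then Algorithm 3.1, with parameters depending only on $\mathcal Q$, converges strongly to $\tilde x$ for all $\mathcal A,\mathcal B$ that satisfy $\mathcal Q$ and have a common zero.*

(b) *If $\liminf_{r\to\infty}M_{\mathcal Q}(r)>1$ and $\dim\mathcal H=\infty$, then every deterministic method fails on $\mathcal Q$.*

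(c) *If $M_{\mathcal Q}(r)=\infty$ for some $r$ and $\dim\mathcal H=\infty$, then every span method fails on $\mathcal Q$. If moreover $\mathcal H$ is nonseparable, every deterministic method fails on $\mathcal Q$.*

*Proof.* (a) The function $M_{\mathcal Q}^{-2}$ is continuous and positive on $[0,\infty)$, so $M_{\mathcal Q}$ is bounded on bounded intervals. Choose the parameters as in the proof of Theorem 3.1, with $M_{\mathcal Q}$ in place of $M$. Since $1\le M\le M_{\mathcal Q}$, they satisfy (iii) and (iv) for every admissible pair.

(b) There are $\kappa\in(0,1/4]$ and $r_0>0$ such that, for each $r\ge r_0$, some $(\xi_r,\eta_r)\in\mathcal S$ satisfies $2r\xi_r+r^2\eta_r\le-4\kappa$. It follows that

$$\eta_r\ge\xi_r^2\ge4\kappa^2/r^2,\qquad \xi_r/\eta_r\le-r/2.$$

Put $2\varepsilon=\min\{b,2\kappa/r_0\}$. For $0<t\le2\varepsilon$ take $r=2\kappa/t$, so that $\eta_r\ge t^2$. Since $\mathcal S$ is convex and contains the origin, it contains $(t^2\xi_r/\eta_r,t^2)$. The first coordinate of this point is at most $-\kappa t$. As $(t,t^2)\in\mathcal S$ too, we get

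$$\{(\xi,t^2):\ 0\le t\le2\varepsilon,\ -\kappa t\le\xi\le t\}\subset\mathcal S. \tag{20}$$

Fix a unit vector $e$, let $\mathcal H'=e^\perp$, and write $x'$ for the component of $x$ in $\mathcal H'$. For a $1$-Lipschitz function $\phi:\mathcal H'\to[0,1]$, define

$$\mathcal A_\phi x=\varepsilon\big(\langle x,e\rangle-\kappa\phi(x')\big)e,\qquad \mathcal Bx=\mathcal A_0x=\varepsilon\langle x,e\rangle e.$$

These operators are $2\varepsilon$-Lipschitz. Writing $\mathcal A_\phi x-\mathcal A_\phi y=\varepsilon\theta e$, we find

$$\langle\mathcal A_\phi x-\mathcal A_\phi y,x-y\rangle=\varepsilon\theta\big(\theta+\kappa(\phi(x')-\phi(y'))\big)\ge-\kappa\|\mathcal A_\phi x-\mathcal A_\phi y\|\|x-y\|.$$

By (19) and (20), both operators satisfy $\mathcal Q$. Their common zeros are the zeros of $\phi$.

We build $\phi$ while the method runs, starting from $\phi\equiv1$ and answering each query with the current function. For $c\in\mathcal H'$ and $\varrho>0$, put

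$$W_{c,\varrho}(z)=\max\{\varrho,\|z-c\|\}.$$

Call $(c,\varrho)$ a *pit* if $\phi\le W_{c,\varrho}$. Every pair $(c,1)$ is a pit, and a pit remains one when $\phi$ decreases.

To *deepen* a pit $(c,\varrho)$, choose a unit vector $\omega\in\mathcal H'$ orthogonal to $x'-c$ for each of the finitely many past queries $x$. Replace the pit by $(c+\varrho\omega,\varrho/2)$, and replace $\phi$ by $\min\{\phi,W_{c+\varrho\omega,\varrho/2}\}$. No past answer changes, because

$$\|x'-c-\varrho\omega\|=\big(\|x'-c\|^2+\varrho^2\big)^{1/2}\ge W_{c,\varrho}(x')\ge\phi(x').$$

Repeated deepening of $(c,1)$ produces a chain of centres within distance $2$ of $c$. An infinite chain converges.

Start a main chain at $(0,1)$ and proceed in phases $k=1,2,\dots$. In phase $k$, deepen the main pit once, and start a new chain at a pit $(c_k,1)$ with $\|c_k\|=10k$. Then alternately let the method take one step and deepen the new pit. End the phase when an output has norm greater than $5k$.

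The functions constructed decrease to a $1$-Lipschitz function $\phi_\infty\ge0$, which is consistent with every answer. A point is a zero of $\phi_\infty$ exactly when it is a limit of centres of constructed pits with $\varrho\to0$. Different chains are at distance at least $6$ from each other. Hence the zeros are precisely the limits of the infinite chains.

If phase $k$ never ends, its chain is the only infinite one. The unique zero then has norm at least $10k-2>5k$, while all late outputs have norm at most $5k$. If every phase ends, the main chain is the only infinite one. The zero is again unique, and the outputs are unbounded. In both cases the method fails.

(c) Some point of $\mathcal S$ satisfies $(1+r\xi)^2+r^2(\eta-\xi^2)=0$. Thus $(-t,t^2)\in\mathcal S$ for $t=1/r$. Put $c=(b-t)/2$ and $d=(b+t)/2$, so that $|c|<d$. For a linear isometry $U$ and a vector $e$, consider

$$\mathcal A_Ux=cx+dUx-e.$$

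The pairs (19) of this operator satisfy $\eta-2c\xi+c^2=d^2$ and $\xi^2\le\eta$. They therefore lie on the segment from $(-t,t^2)$ to $(b,b^2)$, and $\mathcal A_U$ satisfies $\mathcal Q$. It is injective because $|c|<d$.

Choose a linear isometry $U_0$ whose range has infinite codimension, and a unit vector $e\perp U_0\mathcal H$. Run the method on $\mathcal A=\mathcal B=\mathcal A_{U_0}$. Let $V$ be the smallest closed $U_0$-invariant subspace containing $e$ and all queries and outputs. The space $V$ is separable, and for a span method it lies in $\mathbb Re\oplus U_0\mathcal H$. In either situation of (c), $V^\perp$ therefore contains an orthonormal sequence $\omega_1,\omega_2,\dots$.

Define $U$ by

$$U=U_0\ \text{ on }V,\qquad U\omega_1=e,\qquad U\omega_{j+1}=\omega_j\quad(j\ge1),$$

and let $U$ be the identity on the vectors orthogonal to $V$ and to all $\omega_j$. This is an isometry, since $U_0V\subset V$, $e\in V$ and $e\perp U_0V$. The operators $\mathcal A_U$ and $\mathcal A_{U_0}$ agree on $V$. So the method produces the same outputs for $\mathcal A=\mathcal B=\mathcal A_U$, and these all lie in $V$. But the unique zero of $\mathcal A_U$ is

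$$p=\frac1d\sum_{j\ge1}\Big(-\frac cd\Big)^{j-1}\omega_j,$$

a nonzero vector orthogonal to $V$. □

**Remark 3.4.** Let $\mathcal Q$ consist only of (5) and the Lipschitz bound. If $\rho L\ge1$, then $(-1/\rho,1/\rho^2)\in\mathcal S$, so Theorem 3.2(c) applies. The range $\rho L<1$ of [1] is thus exact for span methods when nothing else is known. For any $\rho$ and $L$, further quadratic inequalities restore convergence precisely when they remove all the points $(-t,t^2)$, $t>0$, from $\mathcal S$.

## 4. Conclusions

For $\psi$-Lipschitz operators, the inverse strong monotonicity assumed in [27] can be replaced by (H1) and (H2). A continuation algorithm then converges strongly to the selected common solution, even when no Minty or weak Minty solution exists. For unconstrained problems with $\psi=\mathcal I$, these two conditions identify all Lipschitz quadratic weakenings of (4) that admit a convergent deterministic method in every Hilbert space.

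The parameters of Algorithm 3.1 depend on upper bounds for $L$ and $M$, and the cost of an iteration is exponential in the depth $m_n$. We do not know whether a single method converges under (H1) and (H2) with no information about $M$.
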